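# The generalized standard quadratic optimization problem on generic convex bodies: an S-lemma in dimension three and its failure in higher dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing a quadratic function on a compact base $K$ of a convex cone always has an exact dual, but the dual constraint is a copositivity condition. When $K$ is an ellipsoid, the S-lemma turns that condition into a linear matrix inequality. We prove an S-lemma for generic algebraic convex bodies in $\mathbb R^3$. If $g$ is a generic polynomial of degree $m\ge4$ and $K=\{g\ge0\}\subseteq\mathbb R^3$ is a convex body, then every quadratic function nonnegative on $K$ equals $\sigma_0+\sigma_1g$, with sums of squares $\sigma_0,\sigma_1$ whose degrees are bounded in terms of $g$ alone. Hence one fixed semidefinite relaxation is exact for all quadratic objectives on $K$. The degree bound is not explicit. Dimension three is the largest possible: for every $n\ge4$ and every even $m\ge6$, no such bound exists for a nonempty open set of polynomials of degree $m$ defining convex bodies in $\mathbb R^n$.

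**Keywords** Quadratic programming · copositivity · hidden convexity · S-lemma · sums of squares

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 14P10

## 1 Introduction

Let $A$ be a real symmetric matrix, $C\subseteq\mathbb R^{n+1}$ a pointed closed convex cone with nonempty interior, and $e\in\operatorname{int}C^*$. Flores-Bazán, Cárcamo and Caro [6] studied the problem
$$\mu_q\doteq\min\Big\{\tfrac12\xi^\top A\xi:\ e^\top\xi=1,\ \xi\in C\Big\},\tag{1}$$
and showed that
$$\mu_q=\max\{\mu:\ A-2\mu ee^\top\text{ is copositive on }C\}.\tag{2}$$
They also proved that dualizing the constraint $\xi\in C$ with constant multipliers gives strong duality only if the objective is convex on the feasible set. Their S-lemma covers nonconvex objectives, but it keeps $C$ inside the certificate. This leaves the question of when copositivity on $C$ has itself an exact certificate of fixed size.

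We take $C=\{t(x,1):t\ge0,\ x\in K\}$, where
$$K\doteq\{x\in\mathbb R^n:g(x)\ge0\}$$
is a convex body (compact, convex, with nonempty interior) and $g$ is a polynomial. Set
$$\mathcal P\doteq\{f:\ \deg f\le2,\ f\ge0\text{ on }K\},$$
$$\mathcal M_D\doteq\{\sigma_0+\sigma_1g:\ \sigma_0,\sigma_1\text{ sums of squares of polynomials of degree}\le D\}.$$
We say that $g$ has the *uniform S-property* if $\mathcal P\subseteq\mathcal M_D$ for some $D$. Equivalently, one level of the sum-of-squares hierarchy [11] is exact, with attainment, for all quadratic objectives. For $\deg g=2$ this follows from Yakubovich's S-lemma [22].

Let $V_{n,m}$ be the space of real polynomials of degree at most $m$ in $n$ variables. Our two results are the following.

**Theorem 1.1** *For every $m\ge4$ there is a proper algebraic subset $\mathcal E\subset V_{3,m}$ such that every $g\in V_{3,m}\setminus\mathcal E$ for which $K$ is a convex body has the uniform S-property.*

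**Theorem 1.2** *Let $n\ge4$ and let $m\ge6$ be even. There is a nonempty open subset of $V_{n,m}$ whose members define convex bodies with smooth, positively curved boundary and do not have the uniform S-property.*

For even $m$, the polynomials defining convex bodies contain a nonempty open set, so Theorem 1.1 is not vacuous. It assumes nothing about the objective.

Semidefinite descriptions of $\mathcal P$ are known for special sets, such as an ellipsoid cut by a halfspace [21] and polytopes of dimension at most three [1]; see the survey [4]. None exists for simplices of dimension at least four [3], nor for bases of symmetric cones of rank at least five [13]. To our knowledge, ellipsoids were the only smooth bodies of dimension three or more for which such a description was known.

The general results on sums of squares stop short of Theorem 1.1. Degree bounds under curvature assumptions are available for *linear* objectives [8,10], and for polynomials on compact nonsingular curves [17]. Nie [12] proved finite convergence for generic data. That result requires a generic objective as well, and gives no level common to all objectives. Scheiderer proved that nonnegative polynomials on a compact nonsingular surface are sums of squares [16], but also that degree bounds fail in general from dimension two on [15].

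Our proof follows a sequence of extreme rays of $\mathcal P$ to its limit. The difficult case is that of a limit which is the square of an affine function. We handle it by showing that an extreme quadratic which is not a square touches $K$ at least four times, counted with multiplicity.

Section 2 collects the tools on analytic germs. Section 3 gives a version with degree bounds of Scheiderer's local-global principle [14]. Section 4 proves Theorem 1.1 under explicit assumptions on $K$ and applies it to (1). Section 5 proves Theorem 1.2.

## 2 Some basic definitions, notations and preliminaries

Germs are real analytic. A sequence of germs at a point *converges* if its members extend holomorphically to a common complex neighborhood and converge uniformly there. A sequence of polynomials *converges* if the degrees are bounded and the coefficients converge.

In Sections 2–4, sequences are indexed by $k$ and considered for large $k$, up to subsequences. We usually omit $k$, and a bar denotes the limit. For a vector $\gamma$ of germs, $(\gamma)$ is the ideal it generates and $|\gamma|^2\doteq\sum_j\gamma_j^2$. We call a convergent sequence of such vectors *finite* if $(\bar\gamma)$ has finite codimension.

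**Lemma 2.1** *Let $\gamma$ be finite at $p\in\mathbb R^n$. Let $E$ be a space of polynomials complementary to $(\bar\gamma)$, with $1\in E$ unless $E=0$. The following assertions hold.*

*(a) Every convergent sequence of germs $u$ can be written as $u=a^\top\gamma+r$, with $a$ and $r\in E$ convergent.*

*(b) For each $i$ there are convergent monic polynomials $\pi_i(x_i)=a_i^\top\gamma$, with $a_i$ convergent and $\bar\pi_i$ a power of $x_i-p_i$.*

*Proof* (a): By Grauert's division theorem [5, Section 7.1], there are arbitrarily small polydiscs on which $(a,r)\mapsto a^\top\bar\gamma+r$ is onto, as a map between Banach spaces of absolutely convergent power series. Nearby operators are then onto with a uniform bound. Solve the limit equation, and use that bound to correct the error, which tends to zero.

(b): If $E=0$, take $\pi_i=1$. Otherwise let $\mathbf e$ be a column listing a basis of $E$. By (a), $x_i\mathbf e=M\mathbf e+N\gamma$, with $M$ constant and $M,N$ convergent. Take $\pi_i=\det(x_iI-M)$ and multiply by the adjugate matrix. The only eigenvalue of $\bar M$ is $p_i$. □

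We also use *Hermite interpolation*. Let $\pi_i(x_i)$, $i=1,\dots,n$, be convergent monic polynomials whose limits have only real roots. Let a convergent sequence of germs $u$ be given at each point of the grid $\{\bar\pi=0\}$. Then there are convergent polynomials $\tilde u$ such that, at every grid point, $u-\tilde u=a^\top\pi$ with $a$ convergent. This follows from Weierstrass division in each variable and the Chinese remainder theorem.

Suppose that $F$ is a convergent sequence of germs at $0\in\mathbb R^2$, with $\nabla\bar F(0)=0$ and $\partial_2^2\bar F(0)>0$. Solving $\partial_2F=0$ gives the splitting
$$F=u\cdot(t_2-\omega(t_1))^2+P(t_1),\qquad \bar u(0)>0,\tag{3}$$
with $u,\omega,P$ convergent.

**Lemma 2.2** *Let $F$ be a convergent sequence in a fixed finite-dimensional space of germs at $0\in\mathbb R^2$, nonnegative on a common real neighborhood. Assume that $0$ is an isolated real zero of $\bar F$ and that one of the following holds:*

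*(a) the Hessian of $\bar F$ at $0$ is nonzero;*

*(b) the leading term of $\bar F$ is a quartic form $F_4$ without repeated complex factors.*

*Then $F=|\gamma|^2$ with $\gamma$ finite.*

*Proof* (a): In (3) we have $P\ge0$ and $\bar P\ne0$. By Weierstrass preparation, $P$ is a positive unit times a nonnegative monic polynomial whose roots tend to $0$. That polynomial is the squared modulus of a monic complex polynomial. Thus
$$P=P_1^2+P_2^2,\qquad P_1,P_2\text{ convergent},\quad\bar P_1\ne0,\tag{4}$$
and (3) gives the result.

(b): The Jacobian ideal of $F_4$ contains all forms of degree five. By the determinacy and versality theorems [2, Sections 8 and 12], $\bar F$ is analytically right equivalent to $F_4$, and the polynomials of degree at most four form a versal unfolding of $F_4$. Hence $F=p\circ\phi$, with $\phi$ converging to a local diffeomorphism and quartic polynomials $p\to F_4$.

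The form $F_4$ is positive definite and $p\ge0$ on a fixed neighborhood of $0$, so $p\ge0$ on $\mathbb R^2$. By Hilbert's theorem [9], $p=q_1^2+q_2^2+q_3^2$. The $q_j$ are bounded, so we may assume that they converge. Their limits are quadratic forms without a common factor, because $F_4$ is squarefree. Take $\gamma=q\circ\phi$. □

The next result combines [20] with [19].

**Theorem 2.1** *If $K=\{g\ge0\}$ is compact, every symmetric polynomial matrix that is positive definite on $K$ equals $B_0^\top B_0+gB_1^\top B_1$ for some polynomial matrices $B_0,B_1$.*

**Remark 2.1** The degrees of $B_0,B_1$ can be bounded locally uniformly. Indeed, among matrices of bounded degree, those positive definite on $K$ form an open set. Each of them is therefore interior to a simplex whose vertices have such representations.

## 3 The local-global principle revisited: degree bounds

**Proposition 3.1** *Let $K=\{g\ge0\}$ be compact and let $F$ be a convergent sequence of polynomials. Assume that $\bar F>0$ on $K$ outside a finite set $\Lambda\subseteq K$, and that at each point of $\Lambda$*
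$$F=|\gamma|^2+g|\psi|^2,\qquad\gamma\text{ finite},\quad\psi\text{ convergent}.\tag{5}$$
*Then there is $D$ such that $F_k\in\mathcal M_D$ for all large $k$.*

*Proof* By Remark 2.1 we may assume $\Lambda\neq\emptyset$. Let $\Gamma$ be the smallest product set containing $\Lambda$. A representation (5) exists also at each $p\in\Gamma\setminus\Lambda$. Take $\gamma=(F-g\psi^2)^{1/2}$, with $\psi=0$ if $p\in K$ and with $\psi$ a large constant otherwise.

Multiplying the polynomials of Lemma 2.1(b) over $p\in\Gamma$, we obtain $\pi=(\pi_i(x_i))_i$ with $\{\bar\pi=0\}\subseteq\Gamma$. After inserting further linear factors if needed, equality holds. At each $p\in\Gamma$ we have $\pi=M\gamma$ with $M$ convergent. For a small fixed $c>0$,
$$F-c|\pi|^2=|\gamma'|^2+g|\psi|^2,\qquad\gamma'\doteq(I-cM^\top M)^{1/2}\gamma.$$
Pad these vectors with zeros to common lengths, and interpolate them on $\Gamma$ modulo $(\pi_1^3,\dots,\pi_n^3)$. This gives convergent polynomials $S=|\tilde\gamma|^2+g|\tilde\psi|^2$ such that, at every $p\in\Gamma$,
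$$F-S=\pi^\top(cI+N)\pi,\qquad\bar N(p)=0.\tag{6}$$

Fix $\varepsilon>0$ with $\varepsilon|\bar\pi|^2<1$ on $K$. For an integer $\nu$, put $\chi=(1-\varepsilon|\pi|^2)^\nu$ and
$$R\doteq F-\chi^2S=(1-\chi^2)F+\chi^2(F-S).\tag{7}$$
By (6), $\bar R>0$ on $(K\cap U)\setminus\Gamma$, for a neighborhood $U$ of $\Gamma$ independent of $\nu$. On $K\setminus U$, $\bar\chi$ tends uniformly to zero as $\nu\to\infty$. Fix $\nu$ so that $\bar R>0$ on $K\setminus\Gamma$.

By (6) and (7), $R$ belongs to $(\pi)^2$ locally at every complex zero of $\pi$, and hence in the polynomial ring. Expand $R$ uniquely as $\sum_\alpha r_\alpha\pi^\alpha$ with $\deg_{x_i}r_\alpha<\deg\pi_i$. The coefficients converge, and they vanish for $|\alpha|\le1$. Thus $R=\pi^\top H\pi$ for a convergent symmetric polynomial matrix $H$.

Since $\bar\pi$ is a regular sequence, the value $\bar H(p)$ at $p\in\Gamma$ can be read from any local representation of this form. From (6) and (7),
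$$\bar H(p)=(c+2\nu\varepsilon\bar F(p))I\succ0\qquad(p\in\Gamma\cap K).$$

Now replace $H$ by $H+T(|\pi|^2I-\pi\pi^\top)$, which leaves $\pi^\top H\pi$ unchanged. Let $x\in K$ and $|\xi|=1$. The limit of the added quadratic form is nonnegative at $(x,\xi)$, and it vanishes only if $\bar\pi(x)=0$ or $\xi$ is parallel to $\bar\pi(x)$. In both cases the original matrix satisfies $\xi^\top\bar H(x)\xi>0$. By compactness, the new limit matrix is positive definite on $K$ for large $T$. Remark 2.1, applied to $F=\pi^\top H\pi+\chi^2S$, completes the proof. □

**Remark 3.1** Let $X\doteq\{g=0\}$ and let $a\in X$ satisfy $\nabla g(a)\ne0$ and $\bar F(a)=0$. We extend germs on $X$ so that they are constant along a transversal direction. Suppose that:

- $F|_X=\gamma^\top H\gamma$, with $\gamma$ finite on $X$, $H$ convergent and $\bar H(a)\succ0$;
- $\bar F$ has a positive derivative at $a$ in some direction along which $g$ has a positive derivative.

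Then $F=|H^{1/2}\gamma|^2+g\theta$ with $\bar\theta(a)>0$. Writing $g\theta=g^2+g(\theta-g)$, we obtain (5). In particular, $\bar F>0$ on a punctured neighborhood of $a$ in $K$.

## 4 The three-dimensional case: S-lemma, strong duality and hidden convexity

In this section $n=3$ and $K$ is a convex body. We call a quadratic function *psd* if it is nonnegative on the whole space. It is then a sum of squares of affine functions.

### 4.1 Regular bodies

We say that $g$ is *regular* if the following conditions hold.

- **(R1)** $\nabla g\ne0$ on $X$, and $X$ has positive Gauss curvature.
- **(R2)** Every $f\in\mathcal P$ that is not psd has finitely many zeros on $X$. At each of them, $f|_X$ satisfies (a) or (b) of Lemma 2.2.
- **(R3)** $X$ contains no arc of a conic.
- **(R4)** If $g_2+g_3+g_4+\cdots$ is the expansion of $g$ on the tangent plane at a point of $X$, then $g_2$ does not divide both $g_3$ and $g_4$.

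Assume (R1). If $f\in\mathcal P$ and $\nabla f$ both vanish at some $a\in K$, then $f$ is a quadratic form centered at $a$ that is nonnegative on a halfspace, so it is psd. Consequently,
$$f\in\mathcal P\text{ not psd},\ a\in K,\ f(a)=0\ \Longrightarrow\ a\in X,\ \ \nabla f(a)\in\mathbb R_{++}\nabla g(a).\tag{8}$$

**Proposition 4.1** *Let $m\ge4$. The polynomials $g\in V_{3,m}$ that define a convex body and are not regular lie in a proper algebraic subset of $V_{3,m}$.*

*Proof* These polynomials form a semialgebraic set, so it suffices to show that this set has measure zero.

We use the Noether–Lefschetz theorem [7]. Outside a countable union of proper algebraic subsets, $g$ defines a smooth complex projective surface whose Picard group is generated by the plane class. Every curve on it has degree divisible by $m$, which gives (R3).

If $0\ne f\in\mathcal P$ has infinitely many zeros on $X$, it vanishes doubly along a curve. Its divisor is then twice a plane section, so $f$ is a square. This gives the first part of (R2).

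For the other conditions we count dimensions, using that the 4-jet of $g$ at a given point $a$ is arbitrary.

(R1): The curvature is nonnegative, so its gradient vanishes wherever it does. Write $X$ as a graph over the tangent plane at such a point. Either the quadratic term is zero, or it is a nonzero multiple of $x_1^2$ and the coefficients of $x_1x_2^2$ and $x_2^3$ vanish. Together with $g(a)=0$, each alternative imposes four conditions, while $a$ has three parameters.

(R4): Failure at $a$ imposes $1+2+2>3$ conditions.

Second part of (R2): By (8), $\nabla f(a)\ne0$. The pairs $(a,f)$ with $f(a)=0$, taken up to scaling of $f$, have 11 parameters. Fix such a pair, write $\{f=0\}$ as a graph $x_3=\chi(x)$ over its tangent plane, and put $u(x)=g(x,\chi(x))$. Up to a unit, $u$ equals $f|_X$.

If (R2) fails at $a$, then $u$ has order at least four, which imposes 10 conditions. Moreover its quartic part $u_4$ is semidefinite and not squarefree. There are two possibilities.

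- $u_4$ is a square up to sign. This imposes two more conditions, and $12>11$.
- $u_4$ has a real double root $v$. Then $u_5(v)=0$, because $u$ does not change sign. We have one more parameter and three more conditions, and $13>12$.

The condition $u_5(v)=0$ is independent of the others even when $m=4$. Adding $x_3(v^\top x)^3$ to $g$ changes $u_5(v)$ but not the 4-jet of $u$, since the quadratic part of $\chi$ is that of $X$ and is therefore definite. □

Theorem 1.1 now follows from the next result.

**Theorem 4.1** *Let $K=\{g\ge0\}\subseteq\mathbb R^3$ be a convex body, with $g$ regular. Then $\mathcal P\subseteq\mathcal M_D$ for some $D$.*

The proof occupies Subsections 4.2–4.5.

### 4.2 Extreme quadratics

Let $f\in\mathcal P$ be not psd, and let $a\in X$ be a zero of $f$. Denote by $I_a$ the ideal of germs $u$ on $X$ with $u^2=O(f)$ near $a$. We call its codimension the *length* of $a$.

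If $f|_X$ has the form (3) with $P$ of order $2j$, then $I_a=(t_2-\omega,t_1^j)$ and the length is $j$. In case (b) of Lemma 2.2, $I_a$ is the square of the maximal ideal and the length is 3.

**Lemma 4.1** *If $f$ spans an extreme ray of $\mathcal P$ and is not psd, then its zeros have total length at least four.*

*Proof* Otherwise some nonzero affine function $\ell$ belongs to every $I_a$. By (8), near a zero $a$ we have $f=f|_X+g\theta$ with $\theta(a)>0$. Also $\ell=\ell|_X+O(g)$. Hence $\ell^2=O(f)$ on $K$ near each zero, and so on all of $K$. Thus $f-\varepsilon\ell^2\in\mathcal P$ for small $\varepsilon>0$. Extremality makes $f$ a multiple of $\ell^2$, a contradiction. □

The cone $\mathcal P$ is closed and pointed, so it is generated by its extreme rays. Suppose that Theorem 4.1 is false. Then there are extreme elements
$$f_k\in\mathcal P\setminus\mathcal M_k,\qquad f_k\to\bar f\ne0.$$
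None of them is psd. We will reach a contradiction by placing a subsequence in a fixed $\mathcal M_D$.

### 4.3 The limit is not a square

If $\bar f$ is not psd, then (8), (R2), Lemma 2.2 and Remark 3.1 give (5) at each of its zeros in $K$. Proposition 3.1 yields the contradiction.

Assume from now on that $\bar f$ is psd. The zeros of $f_k$ in $K$ approach those of $\bar f$ on $X$, so the latter exist. In the splitting (3), the total length of the zeros near a given point is at most $\frac12\operatorname{ord}\bar P$.

Suppose that the zero set of $\bar f$ is a point or a line. If it is a point or a secant line, then $\bar f|_X$ has at most two zeros, each nondegenerate. If it is a tangent line, then $\bar f|_X$ has one zero, and $\operatorname{ord}\bar P=4$ by positive curvature. In either case the zeros of $f_k$ have total length at most two, contrary to Lemma 4.1.

Therefore $\bar f=\bar\ell^{\,2}$, where $\{\bar\ell=0\}$ is a plane meeting $K$.

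### 4.4 The limit is the square of a secant plane

Assume that the plane meets $\operatorname{int}K$, and choose coordinates with $\bar\ell=x_3$. Completing the square gives
$$f=\ell^2+\eta^2h(x_1,x_2),\qquad\ell\to x_3,\quad0<\eta\to0,\quad\|h\|=1,\quad h\to\bar h.$$
The quadratic $\bar h$ is nonnegative on $K_0\doteq K\cap\{x_3=0\}$. By (R3), it has a finite set $\Lambda$ of zeros on the boundary curve $X_0$ of $K_0$. Since $h\le0$ at the zeros of $f$, the zeros of $f$ in $K$ approach $\Lambda$.

Near $a\in\Lambda$, use coordinates $(t,\ell)$ on $X$. Solve $2v+\partial_\ell h(t,\eta^2v)=0$ for $v=v(t)$, and put $y=\ell-\eta^2v$. Taylor's formula gives
$$f|_X=(1+\eta^2u)y^2+\eta^2P(t),\qquad P\doteq h(t,\eta^2v)+\eta^2v^2,\tag{9}$$
with $u,v,P$ convergent, $P\ge0$ and $\bar P=\bar h|_{X_0}$.

If $\bar h$ were psd, its orders of vanishing on the positively curved $X_0$ would sum to at most four. By (9), this would contradict Lemma 4.1. The argument for (8) now shows that $\bar h>0$ on $K_0\setminus\Lambda$, and that $\bar h$ has a positive inward derivative within the plane at each point of $\Lambda$.

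Write $P=P_1^2+P_2^2$ as in (4). The vector $(y,P_1,g)$ is finite. By Lemma 2.1(b) and Hermite interpolation, there are convergent polynomials $\delta$ such that
$$\delta+v=\alpha y+\beta P_1\quad\text{on }X\text{ near each }a\in\Lambda,$$
with $\alpha,\beta$ convergent. For a constant $T$, define the polynomials
$$\ell'\doteq\ell+\eta^2\delta,\qquad F\doteq\frac{f-\ell'^2}{\eta^2}+T\ell'^2=h-2\ell\delta-\eta^2\delta^2+T\ell'^2.\tag{10}$$
On $X$ near $a$ we have $\ell'=y+\eta^2(\alpha y+\beta P_1)$. Hence
$$F|_X=P_1^2+P_2^2+uy^2-2y(\alpha y+\beta P_1)-\eta^2(\alpha y+\beta P_1)^2+T\ell'^2.$$
This is a quadratic form in $(y,P_1,P_2)$ whose limit matrix at $a$ is positive definite for large $T$. Moreover $\bar F=\bar h$ on the plane. Thus Remark 3.1 applies.

Increasing $T$ preserves positivity on punctured neighborhoods of $\Lambda$ in $K$. By compactness it also makes $\bar F$ positive on the rest of $K$. Proposition 3.1 applies to $F$, and
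$$f=(1-T\eta^2)\ell'^2+\eta^2F\tag{11}$$
lies in a fixed $\mathcal M_D$.

### 4.5 The limit is the square of a tangent plane

Now all zeros of $f$ in $K$ tend to the point of tangency. Put the origin at one of these zeros. Choose convergent affine coordinates $(x,x_3)\in\mathbb R^2\times\mathbb R$ in which $K$ is locally given by
$$x_3\ge\varphi(x)=|x|^2+\varphi_3(x)+\varphi_4(x)+\cdots.$$
After scaling $f$,
$$f=x_3^2+2(b^\top x)x_3+Q(x)+\lambda x_3,\qquad b,Q,\lambda\to0,\quad\lambda>0,$$
where $Q$ is a quadratic form. Put $f^\circ(x)\doteq f(x,\varphi(x))$, and denote its homogeneous parts by $f^\circ_j$. Then
$$f^\circ_3=2(b^\top x)|x|^2+\lambda\varphi_3.\tag{12}$$

*Step 1: rescaling.* Let $\rho\doteq\max\{\|f^\circ_3\|,\|f^\circ_2\|^{1/2}\}$, with supremum norms on the unit circle. On a fixed neighborhood of $0$,
$$f^\circ\ge\tfrac12|x|^4-\rho|x|^3-\rho^2|x|^2.$$
If $\rho=0$, the origin is the only zero and has length 3, contrary to Lemma 4.1. So $0<\rho\to0$, and all zeros satisfy $|x|=O(\rho)$. Locally uniformly on $\mathbb C^2$,
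$$p(z)\doteq\rho^{-4}f^\circ(\rho z)\ \to\ \bar p(z)=|z|^4+\bar p_3(z)+\bar p_2(z),\qquad(\bar p_2,\bar p_3)\ne0.$$
The polynomial $\bar p$ is nonnegative on $\mathbb R^2$. Its Hessian is nonzero at every real zero $z_0$. Otherwise $\bar p=|z-z_0|^4$, and $\bar p(0)=0$ would force $z_0=0$ and $\bar p_2=\bar p_3=0$.

*Step 2: four zeros determine a pencil of conics.* Select four zeros of $p$, including the origin, and taking each zero at most as often as its length. We may assume that they converge. Near each limit point, apply (3) to $p$. The selected zeros there are defined by an ideal
$$(t_2-\omega(t_1),\,W(t_1)),$$
where $W$ is a convergent monic polynomial and $W^2$ divides $P$. These ideals define a scheme $Z$ of length four, and their limits define a scheme $\bar Z$ of length four. Locally, $p$ lies in the square of the ideal of $Z$, and $\bar p$ in the square of the ideal of $\bar Z$.

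No real line meets $\bar Z$ in length three or more. Otherwise $\bar p$ would have six zeros on that line, where it has degree exactly four.

It follows that two independent real conics through $\bar Z$ have no common factor. Indeed, if their homogeneous equations were $LL_1$ and $LL_2$, the residual scheme of $\bar Z$ with respect to $L$ would lie in $\{L_1=L_2=0\}$. Then $L$ would meet $\bar Z$ in length at least three.

By Bézout's theorem, two such conics cut out exactly $\bar Z$ and have no common point at infinity. By Max Noether's theorem, they span all conics through $\bar Z$. Hence the four linear conditions imposed on conics remain independent in the limit.

We can therefore choose convergent quadratics $q=(q_1,q_2)$ vanishing on $Z$, such that $\bar q_1,\bar q_2$ have coprime quadratic parts. Again by Bézout's theorem, $q$ cuts out exactly $Z$. Put
$$G(x)\doteq\rho^2q(x/\rho).$$
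Then $G$ converges to a pair $\bar G$ of coprime quadratic forms.

*Step 3: division.* Let $E$ be spanned by $1,x_1,x_2$ and one quadratic form outside the span of $\bar G_1,\bar G_2$. This space is complementary to $(\bar G)$, and also to $(G)$ in $\mathbb R[x]$. We claim:

(∗) *If a convergent sequence $u$ lies in $(G)^2$ locally at each zero of $G$, then $u=G^\top HG$ with $H$ symmetric and convergent.*

Two applications of Lemma 2.1(a) give $u=r_0+r_1G_1+r_2G_2+G^\top HG$ with $r_i\in E$. Here $r_0\in(G)$, so $r_0=0$. Since $G$ is a regular sequence, $r_1,r_2\in(G)$ as well, so they vanish. This proves (∗).

In particular $f^\circ=G^\top HG$, and rescaling gives
$$\bar p=\bar q^\top\bar H(0)\,\bar q.$$
Near a point of $\bar Z$, the pair $\bar q$ is an invertible matrix times $(t_2-\bar\omega,t_1^j)$. The ratio $\bar q_1:\bar q_2$ therefore takes a dense set of values. Hence $\bar H(0)\succeq0$, and its rank is one or two.

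*Step 4: the case of rank two.* We claim that $\lambda/\rho$ is bounded away from zero. If it tended to zero, (12) would give
$$\bar p=(|z|^2+\beta^\top z)^2+S(z)$$
for a vector $\beta$ and a quadratic form $S$. We have $S\succeq0$. For $\beta=0$ this holds because $S=\bar p_2$. For $\beta\ne0$ it holds because $S\ge0$ on a circle through the origin.

Every polynomial whose square is $O(\bar p)$ vanishes on $\bar Z$, and $\bar Z$ lies in no line. Thus $S=0$, and $\bar p$ is the square of a member of the pencil. Then $\bar H(0)$ has rank one, a contradiction. The claim follows.

By (12) we now have $|b|=O(\lambda)$. With $s\doteq x_3-\varphi(x)$,
$$f=G^\top HG+s^2+s\,\theta(x),\qquad\theta\doteq2\varphi+2b^\top x+\lambda.$$
Near the origin, $\theta\ge\lambda-|b|^2>0$, and $\theta\to2\bar\varphi$. By (3) and (4), $\theta$ is a sum of squares of convergent germs. Since $s$ equals $g$ times a positive unit, we obtain (5), with $\gamma=(H^{1/2}G,s)$. Proposition 3.1 applies to $f$.

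*Step 5: the case of rank one.* Change the basis of the pencil so that $\bar p=\bar q_1^{\,2}$ and $\bar G_1=|x|^2$. Put $\ell\doteq x_3+b^\top x$, and write
$$f=\ell^2+\eta^2h,\qquad h=Q'(x)+\lambda'x_3,\quad\|h\|=1,\quad\lambda'>0,$$
with $Q'$ a quadratic form, $h$ convergent and $0<\eta\to0$.

On $X$ we have $\ell\to\bar\varphi$. This limit lies in $(\bar G)$, because that ideal contains every germ of order at least three. Lemma 2.1(a) gives $\ell|_X=a^\top G+r$, with $r\in E$, $r\to0$ and $\bar a(0)=(1,0)$. Put $\ell'\doteq\ell-r$. On $X$, the pairs $(\ell',G_2)$ and $G$ are related by a convergent matrix with invertible limit.

We claim that $r=O(\eta^2)$. On $X$, the function
$$f-\ell'^2=\eta^2h+2\ell r-r^2$$
lies in $(G)^2$. Suppose that $\eta^2/\|r\|\to0$. Divide by $\|r\|$, apply (∗), and pass to the limit. We obtain $\bar\varphi r_*\in(\bar\varphi,\bar G_2)^2$ for some nonzero $r_*\in E$. Since $(\bar\varphi,\bar G_2)$ is a regular sequence, $r_*\in(\bar G)$, which is impossible.

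So $r=-\eta^2\delta$ with $\delta$ convergent. Also $\delta(0)=0$, since $\ell$ and $G$ vanish at the origin. By (∗), on $X$,
$$\frac{f-\ell'^2}{\eta^2}=N_{11}\ell'^2+2N_{12}\ell'G_2+N_{22}G_2^2\tag{13}$$
with $N$ convergent. In the limit,
$$\bar Q'+\bar\lambda'\bar\varphi-2\bar\varphi\bar\delta=\bar N_{11}\bar\varphi^2+2\bar N_{12}\bar\varphi\bar G_2+\bar N_{22}\bar G_2^2.$$
The terms of degree two give $\bar Q'=-\bar\lambda'|x|^2$. Since $\bar h\ne0$, we conclude that $\bar\lambda'>0$. The terms of degree three show that $|x|^2$ divides $\bar\varphi_3$. Those of degree four then give
$$\bar\lambda'\bar\varphi_4\equiv\bar N_{22}(0)\,\bar G_2^2\pmod{|x|^2}.$$
On the tangent plane, $g$ equals $\bar\varphi$ times a unit. Hence (R4) implies $\bar N_{22}(0)\ne0$.

It remains to find the sign. The function $\ell'|_X$ is strongly convex near $0$ and vanishes at $0$. Its real zero set there is either $\{0\}$ or a closed curve shrinking to $0$ as $k\to\infty$.

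In the first case, $Z$ would have length four at a single point. Then $\ell'$ would vanish to order four along a smooth real curve. This is impossible at a nondegenerate minimum.

Thus the zero set is a curve. On it $f=\eta^2N_{22}G_2^2\ge0$, and $G_2$ has at most four zeros. Therefore $\bar N_{22}(0)>0$.

Define $F$ by (10). By (13), for large $T$ its restriction to $X$ is a quadratic form in $(\ell',G_2)$ whose limit matrix is positive definite at $0$. Moreover $\partial_3\bar F(0)=\bar\lambda'>0$. So Remark 3.1 applies. The limit $\bar\ell$ is positive on $K$ except at the point of tangency, so a larger $T$ makes $\bar F$ positive on the rest of $K$. Proposition 3.1 and (11) place $f$ in a fixed $\mathcal M_D$.

Every case leads to a contradiction, and Theorem 4.1 is proved. □

### 4.6 Consequences for problem (1)

Write $\hat x\doteq(x,1)$ and $f_A(x)\doteq\frac12\hat x^\top A\hat x$.

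**Corollary 4.1** *Let $K=\{g\ge0\}\subseteq\mathbb R^3$ be a convex body, with $g$ regular, and let $C\subseteq\mathbb R^4$ be the cone over $K$. There is $D$ such that the following assertions hold for every symmetric $A$ and every $e\in\operatorname{int}C^*$.*

*(a) $A$ is copositive on $C$ if and only if $f_A\in\mathcal M_D$. In particular, the matrices copositive on $C$ form a linear image of a spectrahedron.*

*(b) $\mu_q=\max\{\mu:\ f_A-\mu(e^\top\hat x)^2\in\mathcal M_D\}$. This is a semidefinite program whose size depends only on $g$, and its optimum is attained.*

*Proof* The matrix $A$ is copositive on $C$ exactly when $f_A\in\mathcal P$. Membership in $\mathcal M_D$ is a system of linear equations in two positive semidefinite Gram matrices. Thus (a) follows from Theorem 4.1, and (b) follows from (a) and (2). □

## 5 Dimension three vs higher dimension

We now prove Theorem 1.2. The idea of rescaling a polynomial that is not a sum of squares into a small neighborhood comes from [15,18]. The task here is to produce such a polynomial from quadratic functions alone, on a convex hypersurface in $\mathbb R^4$, and stably under perturbation of $g$.

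Give the monomial $x^iy^j$ the *weight* $3i+2j$. Let $\Sigma$ be the closed cone of sums of squares of polynomials of weight at most 6. The next lemma uses Hilbert's construction [9].

**Lemma 5.1** *There is a polynomial $p=x^4+y^6+p_<$, with $p_<$ of weight less than 12, such that $p\notin\Sigma$ and $p\ge c(1+x^4+y^6)$ for some $c>0$.*

*Proof* Put
$$p^0\doteq(x^2-1)^2+(y^3-y)^2+\tau(x+1)(y^2-1)(2y^2-x-1).$$
The sum of the first two terms has six nondegenerate zeros, namely $\{\pm1\}\times\{0,\pm1\}$. The last term has weight 11. It equals $4\tau$ at $(1,0)$ and vanishes to second order at the other five points. Hence $p^0\ge0$ for small $\tau>0$.

The polynomials $u$ of weight at most 6 are spanned by $1,y,y^2,y^3,x,xy,x^2$. They all satisfy
$$\sum_{x=\pm1}x\,[u(x,1)-2u(x,0)+u(x,-1)]=0.$$
If such a polynomial vanishes at five of the six points, it vanishes at the sixth. Thus $p^0\notin\Sigma$. Add a small positive constant to obtain $p$. □

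*Proof of Theorem 1.2*

*Step 1: the bodies.* Use coordinates $\zeta=(x,y,z,w,v)$, with $v\in\mathbb R^{n-4}$. Put
$$\Phi\doteq(z-xy^2-x^2y)^2+x^4+y^6,\qquad f_0\doteq w-x^2-y^2-z^2,$$
$$g_0\doteq f_0-w^4-|v|^2-\varepsilon\Phi.$$
Fix $\varepsilon>0$ so small that $g_0$ is concave on the ball $B$ of radius 2. The set $K_0=\{g_0\ge0\}$ has nonempty interior and lies in $\operatorname{int}B$. Moreover $f_0>0$ on $K_0\setminus\{0\}$.

For small $\varepsilon'>0$, every $g\in V_{n,m}$ close enough to $g_0-\varepsilon'(|\zeta|^2+|\zeta|^m)$ is strongly concave on $B$, negative outside $B$, and positive somewhere. Such a $g$ defines a convex body with smooth, positively curved boundary. We show that these polynomials lack the uniform S-property whenever they are close enough to $g_0$.

*Step 2: reduction to two variables.* For $(f,g)$ near $(f_0,g_0)$, the hypersurface $X$ is, near the origin, a graph over $(x,y,z,v)$. The Hessian of $f|_X$ in $(z,v)$ is positive definite. Minimizing in these variables gives a surface $Y_{f,g}\subseteq X$ parametrized by $(x,y)$. Let $F_{f,g}(x,y)$ be the restriction of $f$ to it. Both objects depend analytically on $(f,g)$.

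At $(f_0,g_0)$ we have $F_{f_0,g_0}=\varepsilon(x^4+y^6)$ up to terms of weight greater than 12. On $Y_{f_0,g_0}$, modulo terms of weight at least 12,
$$z\equiv xy^2+x^2y,\qquad w\equiv x^2+y^2.$$

For $\theta\in\mathbb R^3$, let $\Psi(f,\theta;g)$ be the part of weight less than 12 of
$$F_{f,g}(x+\theta_1+\theta_2y,\ y+\theta_3).\tag{14}$$
Then $\Psi(f_0,0;g_0)=0$. We claim that the derivative of $\Psi$ in $(f,\theta)$ is onto at this point.

The derivatives in $\theta$ are nonzero multiples of $x^3$, $x^3y$ and $y^5$. The derivative in $f$ restricts a quadratic to $Y_{f_0,g_0}$. It yields $1,x,y,x^2,xy,y^2$, and also
$$xw\equiv xy^2+x^3,\quad z\equiv x^2y+xy^2,\quad yw\equiv y^3+x^2y,\quad xz\equiv x^2y^2+x^3y,$$
$$w^2\equiv y^4+2x^2y^2,\quad yz\equiv xy^3+x^2y^2,\quad zw\equiv xy^4.$$
In this order, each expression supplies one new monomial. We obtain all 16 monomials of weight less than 12, which proves the claim.

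*Step 3: a family of nonnegative quadratics.* By the implicit function theorem, for $g$ near $g_0$ and small $t\ge0$ we can solve
$$\Psi(f_t,\theta_t;g)=\varepsilon t^{12}p_<(x/t^3,\,y/t^2),$$
where the right-hand side is $0$ at $t=0$. The solution is continuous in $(g,t)$ and equals $(f_0,0)$ at $(g_0,0)$.

Let $F_t$ be the corresponding function (14). Its part of weight 12 is close to $\varepsilon(x^4+y^6)$. Hence, on a fixed neighborhood of $0$,
$$F_t\ge\tfrac{\varepsilon c}2(t^{12}+x^4+y^6)-O\big((x^4+y^6)^{13/12}\big)\ge0.$$
So $f_t\ge0$ on $X$ near the origin. Both $f_t$ and $g$ increase with $w$ there, so $f_t\ge0$ on $K$ near the origin. On the rest of $K$ we have $f_t>0$ by continuity. Thus $f_t\in\mathcal P$.

As $t\to0$, the functions $\varepsilon^{-1}t^{-12}F_t(t^3x,t^2y)$ converge locally uniformly to a polynomial $p_g$ of weight 12. For $g$ close to $g_0$, it is close to $p$, so $p_g\notin\Sigma$.

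*Step 4: no degree bound.* Suppose that $f_t\in\mathcal M_D$ for all small $t>0$. On $X$, each $f_t$ is then a sum of a bounded number of squares $u_{t,j}^2$. The $u_{t,j}$ are bounded in a fixed finite-dimensional space of polynomial functions on $X$.

Restrict them to $Y_{f_t,g}$ and use the coordinates of (14). They are then uniformly bounded on a fixed complex neighborhood of $0$. Consequently $t^{-6}u_{t,j}(t^3x,t^2y)$ is a polynomial of weight at most 6, plus a term that is $O(t)$ on compact sets.

The sum of the squares of these functions converges to $\varepsilon p_g$. Their polynomial parts are therefore bounded, and they converge along a subsequence. This gives $p_g\in\Sigma$, a contradiction. □

**Remark 5.1** Theorem 1.2 concerns certificates of the form $\sigma_0+\sigma_1g$. It does not exclude other semidefinite representations for these bodies. In dimension three, we do not know whether Theorem 4.1 remains true without (R2)–(R4).
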